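# Overlapping Local Steps with Nested Corrections: Near-Optimal Decentralized Optimization under Hessian Dissimilarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou and Pu showed that local steps can be overlapped with decentralized communication without worsening the non-convex rate of Local DSGD. Their bound charges the full smoothness constant $L$ for every communication delay, as do the best known bounds for heterogeneous networks. We give a fully overlapped method, ONSGD, that corrects the gradient of each neighborhood using older gradients from the next larger one. Under the same assumptions, the delay at radius $h$ is charged only the Hessian dissimilarity between that neighborhood and the whole network. If each agent has variance at most $\sigma^2$ and dissimilarity at most $\delta\in[0,2L]$, the method finds an $\epsilon$-stationary point in time

$$
O\Big(cD+\frac{\Delta}{\epsilon^2}\min_o\big\{L\,Q(o)+c\,\delta\,\bar h(o)\big\}\Big).
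$$

Here $c$ is the link delay, $D$ the diameter, $\Delta$ the initial gap, $\bar h(o)$ the mean distance from agent $o$, and $Q(o)$ the time needed to collect $\sigma^2/\epsilon^2$ samples at $o$. For zero-respecting algorithms, we prove this optimal up to $O(\log n)$ on every connected graph, and up to a constant on rings and tori, for every $\delta$.

## 1 Introduction

In decentralized learning, $n\ge2$ agents exchange messages along the edges of a graph to solve

$$
\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x), \tag{1}
$$

where agent $i$ can sample stochastic gradients of $f_i$ only. Messages are often slower than gradients. We use the runtime model of Zhou and Pu [1]: a stochastic gradient takes one unit of time, and a vector crosses a link in $c\ge1$ units.

Their method, OLDSGD, hides each transmission behind $\tau$ local steps. In the notation of Section 3, their main theorem states that

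$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x^t)\|^2\le \frac{8\Delta}{\alpha T}+\frac{8\alpha L}{n}\Big(\frac{\sigma^2}2+M\zeta^2\Big)+\frac{6144\,\alpha^2L^2\tau\big((2\tau+M)\zeta^2+\sigma^2\big)}{p^2}. \tag{2}
$$

Here $\bar x^t$ is the average model, $p$ is the spectral gap, and the step size must satisfy $\alpha=O(p/(L\tau))$. Even with exact gradients, (2) therefore needs at least order $L\Delta/(p\epsilon^2)$ rounds, however many local steps are taken.

We ask how much of this cost overlapped local work can remove. The answer depends on how much the curvatures of the $f_i$ differ. Exploiting this requires a new update, because OLDSGD remains slow even when all Hessians coincide (Appendix B).

### 1.1 Related work

#### 1.1.1 Overlapping and decentralized methods

Bound (2) builds on the analysis of Koloskova et al. [2], which Takezawa et al. [3] sharpened for DSGD using the full spectrum. Overlap with delayed corrections and global averaging appears in [4, 5]. Accelerated gossip [6, 7], run with batches of size $\lceil c\rceil$, takes time $\tilde O\big(L\Delta\epsilon^{-2}(c/\sqrt p+S/n)\big)$, where $S=\sigma^2/\epsilon^2$. Spanning trees replace gossip in [8, 9].

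The closest work is by Tyurin and Richtárik [10]. In our model, their Fragile SGD takes time $O(L\Delta\epsilon^{-2}\min_oQ(o))$ when all $f_i$ are equal, which they prove optimal up to $\log n$. Their Amelie SGD takes time $O(L\Delta\epsilon^{-2}(cD+S/n))$ for arbitrary $f_i$, which is optimal when only $f$ is assumed smooth. Our subject is the range between these two extremes.

#### 1.1.2 Methods that exploit similarity

Correcting a local gradient by an old difference of global and local gradients is the idea of DANE [11] and SCAFFOLD [12]. Non-convex guarantees under Hessian similarity are known with a central server [13, 14], and convex guarantees are known on graphs [15, 16]. Corrections on several timescales appear in [17], and similarity at several scales appears, for convex problems, in [18]. Tyurin [19] shows that similarity does not remove the cost of unequal computation speeds in the strongly convex case. We know of no earlier characterization of the non-convex time complexity on a graph as a function of the dissimilarity.

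### 1.2 Main contributions

- **Algorithm.** ONSGD overlaps all communication with computation. It sends one vector per round in each direction of each edge of a spanning tree.
- **Upper bound.** Theorem 3.6 holds under the assumptions of (2) and removes its last term. It also replaces $L$ by the neighborhood dissimilarities in the cost of delays. The resulting time is never worse in order than that of Amelie SGD, and it can be smaller by a factor of order $cD$.
- **Lower bound.** Theorem 3.10 matches this time, for every $\delta$ and every graph, up to $O(\log n)$. The hard instance interleaves two length scales, so that noise and heterogeneity must be paid for at the same place in the network.

## 2 Algorithm design

Fix a root $o$ and a breadth-first spanning tree. Let $h_j=\operatorname{dist}(o,j)$ and $H=\max_jh_j$. Let $B_h=B_h(o)$ be the ball of radius $h$ around $o$, and put

$$
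n_h=n_h(o)=|B_h|,\qquad f_{[h]}=\frac1{n_h}\sum_{j\in B_h}f_j.
$$

Thus $f_{[0]}=f_o$ and $f_{[H]}=f$. For any *base radius* $r\in\{0,\dots,H\}$,

$$
\nabla f=\nabla f_{[r]}+\sum_{h=r+1}^H\big(\nabla f_{[h]}-\nabla f_{[h-1]}\big).
$$

ONSGD evaluates each term at the latest model for which a reply can have reached the root. For $h\ge1$, that model is $2h+1$ rounds old. Define the weights

$$
a_{h,j}=\frac{\mathbf 1\{h\ge r,\ j\in B_h\}}{n_h},\qquad b_{h,j}=a_{h,j}-a_{h-1,j}\quad(h\ge1).
$$

The root holds the model $x^t$. We set $x^t=x^0$ and $v^t=0$ for $t<0$, and write $z^k=x^{k\tau}$. The first $k_0=2H+1$ rounds fill the pipeline.

**Algorithm 1: Overlapping Nested SGD (ONSGD).** The inputs are a common $x^0$ and $o,r,\tau,\alpha,\beta,R$. In round $k=-k_0,\dots,R-1$, each agent $j$ does the following.

1. Start sending $z^{k-h_j}$ to its children.
2. If $k+h_j\ge0$, form
$$
y_j^k=\sum_{h=\max\{h_j,1\}}^Hb_{h,j}\,\hat g_j^{\,k+h_j-2h-1}+\sum_{l\text{ child of }j}y_l^{k-1},
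$$
and, if $j\ne o$, start sending it to the parent.
3. Compute $\hat g_j^{\,k-h_j}$, the mean of $\tau$ fresh stochastic gradients of $f_j$ at $z^{k-h_j}$.
4. If $j=o$ and $k\ge0$, then for $t=k\tau,\dots,(k+1)\tau-1$ set
$$
u^t=a_{0,o}\,g^t+y_o^k,\qquad v^t=(1-\beta)v^{t-1}+\beta u^t,\qquad x^{t+1}=x^t-\alpha v^t.
$$
Here $g^t$ is a fresh stochastic gradient of $f_o$ at $x^t$, needed only if $r=0$.

No step uses a message sent in the same round. Appendix A checks the timing and shows that

$$
y_o^k=\sum_{h=1}^H\sum_{j=1}^nb_{h,j}\,\hat g_j^{\,k-2h-1}. \tag{3}
$$

The purpose of the nesting is the following identity. For $t$ in round $k$, let $t_0=t$ and $t_h=(k-2h-1)\tau$ for $h\ge1$. Let $\psi_h=\nabla f_{[h]}-\nabla f$, so that $\psi_H=0$. If each stochastic gradient in $u^t$ is replaced by the exact gradient at the same point, we obtain

$$
\nabla f_{[r]}(x^{t_r})+\sum_{h=r+1}^H(\psi_h-\psi_{h-1})(x^{t_h})
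=\nabla f(x^{t_r})+\sum_{h=r}^{H-1}\big[\psi_h(x^{t_h})-\psi_h(x^{t_{h+1}})\big]. \tag{4}
$$

Beyond radius $r$, staleness enters only through the functions $\psi_h$, and each of them sees at most four rounds of motion.

## 3 Convergence Analysis

### 3.1 Assumptions

**Assumption 3.1.** The graph is undirected and connected.

**Assumption 3.2.** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3.3.** Stochastic gradients are unbiased and use independent samples. Their variances $s_i^2(x)$ satisfy
$$\frac1n\sum_is_i^2(x)\le\sigma^2+\frac Mn\sum_i\|\nabla f_i(x)\|^2.$$

**Assumption 3.4.** $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2+P\|\nabla f(x)\|^2$.

**Assumption 3.5.** $f(x^0)-\inf f\le\Delta$ for some finite $\Delta>0$.

These follow from the assumptions of [1]. We use Assumption 3.4 only when $M>0$. The noise is called *uniform* if $s_i^2(x)\le\sigma^2$ for all $i$ and $x$, as in [10]; in that case we take $M=0$.

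**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $\bar\sigma^2,\ \bar M$ | $\sigma^2+M\zeta^2$ and $M(1+P)$ |
| $\delta_h$ | Lipschitz constant of $\psi_h=\nabla f_{[h]}-\nabla f$ |
| $\delta$ | bound on the Lipschitz constants of all $\nabla f_i-\nabla f$ |
| $\Lambda_r$ | $Lr+\sum_{h=r}^{H-1}\delta_h$ |
| $\nu_r$ | $1/n$ if $r=H$; otherwise $5n/n_r^2$, or $9/n_r$ for uniform noise |
| $\bar h(o)$ | $\frac1n\sum_j\operatorname{dist}(o,j)$ |
| $Q(o)$ | $\min_{r=0,1,\dots}\{1+cr+S/n_r(o)\}$, where $S=\sigma^2/\epsilon^2$ |

Assumption 3.2 allows us to take $\delta_h\le\delta\le2L$, so these constants impose no further hypothesis.

### 3.2 Convergence of ONSGD

The descent inequality contains a negative multiple of $\sum_t\|v^t\|^2$. By (4), this term absorbs the staleness error once $\alpha\tau\Lambda_r$ is small. Momentum then averages the noise. The proofs are in Appendix C.

**Theorem 3.6.** Let Assumptions 3.1–3.5 hold. Take any $o$, $r$ and $\tau$, and let $T=R\tau$ with $R\ge8k_0$. Suppose that $1/\beta$ is a positive integer and

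$$
\beta\nu_r\bar M\le\frac1{16},\qquad 0<\alpha\le\frac1{2L/\beta+8\tau\Lambda_r}.
$$

Then

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2\le\frac{4\Delta}{\alpha T}+3\beta\nu_r\bar\sigma^2+6\beta\nu_r\bar M\,\frac{L\Delta\tau k_0}{T}.
$$

**Corollary 3.7.** Choose $1/\beta=\big\lceil\max\{1,\,16\nu_r\bar M,\,(3\nu_r\bar\sigma^2T/(8L\Delta))^{1/2}\}\big\rceil$ and the largest allowed $\alpha$. Then

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2\le10\sqrt{\frac{\nu_rL\Delta\bar\sigma^2}T}+\frac\Delta T\Big(8L+32\tau\Lambda_r+128L\nu_r\bar M+2L\tau H\,\mathbf 1\{M>0\}\Big). \tag{5}
$$

**Corollary 3.8.** Suppose that the noise is uniform. With $\tau=\lceil c\rceil$ and suitable $r$ and $R$, every agent obtains a point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ in time

$$
O\Big(cD+\frac\Delta{\epsilon^2}\Big[L\,Q(o)+c\sum_{h<H}\delta_h\Big]\Big). \tag{6}
$$

Moreover, $\sum_h\delta_h\le2\delta\bar h(o)$. With the best root, the time is therefore $O(cD+\Delta\Gamma/\epsilon^2)$, where

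$$
\Gamma=\min_o\big\{L\,Q(o)+c\,\delta\,\bar h(o)\big\}.
$$

**Remark 3.9.** For $r=H$, the right side of (5) is at most

$$
10\sqrt{\frac{L\Delta\bar\sigma^2}{nT}}+\frac{L\Delta}T\Big(42\tau H+\frac{128\bar M}n\Big).
$$

The first two terms of (2) sum to at least $8\sqrt2\,(L\Delta\bar\sigma^2/(nT))^{1/2}$. Our leading term is smaller, even after counting the initial rounds. The network term is $O(\tau H/T)$ with $H<n$, against $O(n\tau^2/(p^2T))$ in [1]. For uniform noise, this special case has the order already obtained in [10].

The improvement over [10] comes from $r<H$. For example, with exact gradients and $r=0$, the number of rounds is

$$
O\Big(H+\frac{\Delta}{\epsilon^2}\Big(\frac L\tau+\sum_h\delta_h\Big)\Big),
$$

so local steps reduce the number of rounds.

### 3.3 Optimality

Start from $x^0=0$. Each agent computes one stochastic gradient at a time, while messages may be arbitrarily large and frequent. An algorithm is *zero-respecting* if the following holds. A point queried or output by agent $j$ at time $t$ is nonzero only in coordinates where some stochastic gradient, finished by some agent $i$ by time $t-c\operatorname{dist}(i,j)$, is nonzero. This class contains OLDSGD, ONSGD and the methods of [6, 7, 10].

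Fix the graph and $L,\Delta,\sigma,\delta$, with $0\le\delta\le2L$. Consider all instances with these parameters and uniform noise, with any dimension and any finite $\zeta$. Let $\mathcal T^*$ be the infimum of the times at which a zero-respecting algorithm can give every agent, on every such instance, a point with $\mathbb E\|\nabla f\|^2\le\epsilon^2$.

**Theorem 3.10.** There is a universal constant $C$ such that, whenever $L\Delta/\epsilon^2\ge C\log n$,

$$
\frac1C\Big(cD+\frac{\Delta\Gamma}{\epsilon^2\log n}\Big)\le\mathcal T^*\le C\Big(cD+\frac{\Delta\Gamma}{\epsilon^2}\Big).
$$

If the graph is vertex-transitive and $n_{2r+1}\le\gamma n_r$ for all $r\ge0$, the factor $\log n$ in the lower bound can be replaced by a constant depending only on $\gamma$.

The second statement covers rings and tori of fixed dimension. The proof is in Appendix D.

## 4 Runtime Comparison

The comparisons in this section are analytical; we report no experiments.

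### 4.1 Comparing convergence on a ring

On a ring, the topology used in the experiments of [1], we have $p\asymp n^{-2}$, $\bar h\asymp D\asymp n$, and

$$Q\asymp1+\min\{S,\sqrt{cS}\}+S/n.$$

**Table 2: Time on a ring, in units of $\Delta/\epsilon^2$.** The noise is uniform. For OLDSGD we take $P=0$ and $\tau=\lceil c\rceil$. The last row omits the one-time cost $cn$.

| Method | Losses | Time |
|---|---|---|
| OLDSGD [1] | bounded $\zeta$ | $LS/n+Ln^2(c+\sqrt{cS}+c\zeta/\epsilon)$ |
| Accelerated gossip [6, 7] | heterogeneous | $LS/n+Lcn$, up to logarithms |
| Amelie SGD [10] | arbitrary | $LS/n+Lcn$ |
| Fragile SGD [10] | identical | $LQ$ |
| **ONSGD and lower bound** | **any $\delta\le2L$** | $LQ+\delta cn$ |

ONSGD improves on every heterogeneous entry when $\delta\ll L$ and $S\ll cn^2$, that is, when communication is the bottleneck. For $S\le1$ and $\delta\le L/(cn)$, the gain over Amelie SGD is of order $cn$. For $S\ge cn^2$, the unavoidable sampling cost $LS/n$ dominates.

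### 4.2 Scalability

Bound (6) can help even when individual agents are dissimilar, because averages over neighborhoods concentrate. Let

$$f_i(x)=\varphi(x)+\tfrac12x^\top C_ix-\langle w_i,x\rangle,$$

where $\varphi$ is a common $L/2$-smooth non-convex regularizer and Assumption 3.5 holds. Let the $C_i$ be independent symmetric matrices with a common mean and $\|C_i\|\le L/2$.

The matrix Hoeffding inequality [20, Theorem 1.3] implies that a sum of $m$ independent centered symmetric $d\times d$ matrices, each of norm at most $L$, has norm at least $t$ with probability at most $2de^{-t^2/(8mL^2)}$. For a fixed root, a union bound over the radii gives, with probability at least $1-1/n$,

$$
\delta_h\le2L\sqrt{8\ln(2dn^2)/n_h}\qquad\text{for all }h.
$$

Hence $\sum_h\delta_h=\tilde O(L\sqrt n)$ on a ring, in place of $LD\asymp Ln$. On a square two-dimensional torus it is $\tilde O(L)$, in place of $L\sqrt n$.

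More generally, if $\delta_h\le\delta'/\sqrt{n_h}$ on a ring, with $\delta'\le 2L$, the last term in the bracket of (6) is $O(c\delta'\sqrt n)$. This is optimal by Theorem 3.10, since the class contains every instance with $\delta=\delta'/\sqrt n$.

## 5 Conclusion

With nested corrections, overlapped local steps reduce the cost of distant communication from the smoothness of the losses to their dissimilarity. The resulting time is nearly optimal on every graph.

The guarantee is for a new update rather than for OLDSGD itself. ONSGD needs a rooted spanning tree, stores $O(H)$ vectors per agent, and is tuned using the problem constants. The lower bound concerns zero-respecting algorithms, and a factor $\log n$ remains open on general graphs.

## A Iteration Runtime Analysis

Models move down one level per round, so agent $j$ holds $z^{k-h_j}$ at the start of round $k$. The batch $\hat g_j^{\,k+h_j-2h-1}$ in step 2 is computed in round $k+2h_j-2h-1$. This round lies in $[-k_0,k-1]$, because $h_j\le h\le H$ and $k+h_j\ge0$. So every input is available when needed.

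Unrolling step 2 from the root, agent $j$ contributes to $y_o^k$ through its message of round $k-h_j$. Its contribution is $\sum_hb_{h,j}\hat g_j^{\,k-2h-1}$. Since $b_{h,j}=0$ for $h<h_j$, this proves (3).

For $r\ge1$, a round takes time $\max\{\tau,c\}$, as in OLDSGD. For $r=0$ it takes $\max\{2\tau,c\}$, since the root also computes the $g^t$. If an agent must send its upward and downward vectors one after the other, $c$ is replaced by $2c$.

## B OLDSGD Is Slow Even with Identical Hessians

OLDSGD takes a local gradient step unless $\tau$ divides $t$. In that case it sets $x_i^t=\sum_jw_{ij}x_j^{t-\tau}-\alpha\sum_{s=t-\tau}^{t-1}g_i^s$.

**Proposition B.1.** Let $n=2$, $w_{ij}=1/2$, $\zeta>0$ and $T\ge12\tau$. For every $\alpha>0$ there is an instance with $\delta=\sigma=M=P=0$ on which OLDSGD, started at $0$, satisfies

$$
\frac1T\sum_{t<T}\|\nabla f(\bar x^t)\|^2=\Omega\Big(\min\Big\{L\Delta,\ \Big(\frac{L\Delta\zeta\tau}T\Big)^{2/3}\Big\}\Big).
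$$

On the same class, Theorem 3.6 with $r=0$ and $\beta=1$ gives $8L\Delta/T$.

*Proof.* First let both agents hold the same one-dimensional quadratic, with curvature $\mu=\min\{L,1/(2\alpha T)\}$ and initial gap $\Delta$. For $t<T$,

$$|f'(\bar x^t)|^2=2\mu\Delta(1-\alpha\mu)^{2t}\ge\mu\Delta/2.$$

This proves the claim if $\alpha LT<12$. Otherwise it gives the lower bound $\Delta/(4\alpha T)$.

Now let $\alpha LT\ge12$. Fix a smooth $\chi:\mathbb R^2\to\mathbb R$ supported in the ball of radius $1/2$, with $|\chi|\le1/4$, $\|\nabla^2\chi\|\le1/2$, and $\partial_1\chi=\kappa_0>0$ on the ball of radius $1/4$. Put $\rho=\min\{\alpha\tau\zeta,\sqrt{\Delta/L}\}$ and $\mu=\min\{L/2,1/(2\alpha\tau)\}$. Define

$$
f(x)=\frac\mu2(x_2-\rho)^2+L\rho^2\chi\Big(\frac{x-(0,\rho)}\rho\Big),\qquad f_{1,2}(x)=f(x)\mp\zeta x_1.
$$

These functions satisfy the assumptions.

As long as the $\chi$ term contributes no gradient, both agents have second coordinate $\rho(1-(1-\alpha\mu)^t)$. This is at most $\rho/2$ for $t\le\tau$. For $t\ge\tau$, their first coordinates are $\pm\alpha\zeta(\tau+(t\bmod\tau))$, of magnitude at least $\rho$. By induction, both agents stay at distance at least $\rho/2$ from $(0,\rho)$, and the $\chi$ term never contributes.

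Their average, however, is within $\rho/4$ of $(0,\rho)$ once $t\ge2/(\alpha\mu)$, and $2/(\alpha\mu)\le T/3$. The mean squared gradient is therefore at least $\kappa_0^2L^2\rho^2/2$. Take the worse of the two instances and use $\max\{A,B\}\ge A^{2/3}B^{1/3}$. ∎

## C Theoretical Convergence of ONSGD

### C.1 Notation

For a random sequence $w$, define

$$
\|w\|_T^2=\sum_{t=0}^{T-1}\mathbb E\|w^t\|^2,\qquad(\mathcal Aw)^t=\beta\sum_{s=0}^t(1-\beta)^{t-s}w^s.
$$

The triangle inequality gives $\|\mathcal Aw\|_T\le\|w\|_T$. Put $G=\|\nabla f(x^\cdot)\|_T$ and $V=\|v\|_T$. Both are finite by induction on $t$, since the variances grow at most quadratically.

We have $v=\mathcal Au$. Write

$$u^t=\nabla f(x^t)+e^t+\eta^t,$$

where $\nabla f(x^t)+e^t$ is the vector in (4) and $\eta^t$ collects the sampling errors.

Let $\Sigma(x)=\bar\sigma^2+\bar M\|\nabla f(x)\|^2$. Assumptions 3.3 and 3.4 give $\frac1n\sum_js_j^2(x)\le\Sigma(x)$. Smoothness gives $\|\nabla f(x^0)\|^2\le2L\Delta$.

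### C.2 Convergence analysis

The form of the descent lemma is from [21], and the decomposition of the momentum error follows [22].

**Lemma C.1 (descent).** $G^2+(1-\alpha L)V^2\le2\Delta/\alpha+\|v-\nabla f(x^\cdot)\|_T^2$.

*Proof.* By smoothness and polarization,

$$
f(x^{t+1})\le f(x^t)-\frac\alpha2\|\nabla f(x^t)\|^2-\frac\alpha2(1-\alpha L)\|v^t\|^2+\frac\alpha2\|v^t-\nabla f(x^t)\|^2.
$$

Sum over $t$ and take expectations. ∎

**Lemma C.2 (staleness).** $\|e\|_T\le4\alpha\tau\Lambda_rV$.

*Proof.* By (4),

$$
\|e^t\|\le L\sum_{h<r}\|x^{t_h}-x^{t_{h+1}}\|+\sum_{h=r}^{H-1}\delta_h\|x^{t_h}-x^{t_{h+1}}\|.
$$

For every $h\ge0$ we have $t-t_h\ge2h\tau$ and $t-t_{h+1}<(2h+4)\tau$. Hence

$$\|x^{t_h}-x^{t_{h+1}}\|\le\alpha\sum_{s=2h\tau+1}^{(2h+4)\tau}\|v^{t-s}\|.$$

Each of these $4\tau$ shifts of $v$ has norm at most $V$. ∎

**Lemma C.3 (noise).** Under the conditions of Theorem 3.6,

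$$
\|\mathcal A\eta\|_T^2\le\beta\nu_r\Big[\frac98T\bar\sigma^2+\bar M\Big(2G^2+\frac{V^2}2+2L\Delta\tau k_0\Big)\Big].
$$

*Proof.* Order the samples by the index of the iterate at which they are evaluated. This index is $t$ for $g^t$, and $k\tau$ for the samples in $\hat g_j^k$. The iterate $x^t$ depends only on samples with smaller index. The individual sampling errors therefore form a martingale difference sequence, and so they are orthogonal. They enter $\mathcal A\eta$ with deterministic coefficients, so we may add their contributions.

*Contribution of one sample.* The image under $\mathcal A$ of a unit impulse has squared norm at most $\beta^2/(1-(1-\beta)^2)\le\beta$. Thus $g^t$ contributes at most $\beta a_{0,o}\mathbb Es_o^2(x^t)$.

Let $\mathbf 1_k$ indicate the iterations of round $k$, with $\mathbf 1_k=0$ unless $0\le k<R$. Let $\omega=\min\{\tau,1/\beta\}$, which is an integer. The contraction and impulse bounds give

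$$\|\mathcal A\mathbf 1_k\|_T^2\le\min\{\tau,\beta\tau^2\}=\beta\tau\omega.$$

By (3), the error of $\hat g_j^k$ has coefficient sequence $\sum_{h\ge1}b_{h,j}\mathcal A\mathbf 1_{k+2h+1}$. Its variance is $\mathbb Es_j^2(z^k)/\tau$. With $\pi_j=\sum_{h\ge1}|b_{h,j}|$, it contributes at most $\beta\omega\pi_j^2\,\mathbb Es_j^2(z^k)$.

*Sum over agents.* We claim that

$$a_{0,o}s_o^2(x)\le\nu'\Sigma(x),\qquad\sum_j\pi_j^2s_j^2(x)\le\nu''\Sigma(x),\qquad\nu'+\nu''\le\nu_r.$$

If $r=H$, then $a_{0,o}=0$ and $\pi_j=1/n$, so the claim holds.

Otherwise, $a_{h,j}$ jumps from zero at $h=\max\{h_j,r\}$ and then decreases. Hence $\pi_j\le2/n_{\max\{h_j,r\}}$. Since $a_{0,o}=\mathbf 1\{r=0\}$ and $n_0=1$, we can take $\nu'=n/n_r^2$ and $\nu''=4n/n_r^2$. For uniform noise we can take $\nu'=1/n_r$ and $\nu''=8/n_r$, because

$$
\sum_j\frac1{n_{\max\{h_j,r\}}^{2}}=\frac1{n_r}+\sum_{h>r}\frac{n_h-n_{h-1}}{n_h^2}\le\frac2{n_r}.
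$$

It follows that

$$
\|\mathcal A\eta\|_T^2\le\beta\nu'\big(T\bar\sigma^2+\bar MG^2\big)+\beta\nu''\omega\sum_{k=-k_0}^{R-1}\mathbb E\,\Sigma(z^k). \tag{7}
$$

*Sum over rounds.* For $k\ge0$ and $0\le i<\omega$,

$$
\|\nabla f(z^k)\|^2\le2\|\nabla f(x^{k\tau+i})\|^2+2L^2\alpha^2\omega\sum_{t\text{ in round }k}\|v^t\|^2.
$$

Sum over $i$ and $k$, and use $L\alpha\omega\le1/2$. This gives

$$\omega\sum_{k=0}^{R-1}\mathbb E\|\nabla f(z^k)\|^2\le2G^2+V^2/2.$$

The rounds $k<0$ add at most $2L\Delta\tau k_0$. Finally, $\omega(R+k_0)\le9T/8$. Substituting these bounds in (7) proves the lemma. ∎

**Proof of Theorem 3.6.** Unrolling the momentum gives

$$
v^t-\nabla f(x^t)=\big[w^t+(\mathcal Ae)^t\big]+\big[(\mathcal A\eta)^t-(1-\beta)^{t+1}\nabla f(x^0)\big],
$$

where $w^t=\sum_{s=1}^t(1-\beta)^{t-s+1}\big(\nabla f(x^{s-1})-\nabla f(x^s)\big)$.

We have $\|w\|_T\le\alpha L(1/\beta-1)V$. By Lemma C.2 and the bound on $\alpha$, the first bracket has norm at most $(\frac12-\alpha L)V$.

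The second bracket is a centered sequence plus a deterministic one. Its squared norm is therefore at most

$$
\|\mathcal A\eta\|_T^2+2L\Delta\frac{(1-\beta)^2}{\beta(2-\beta)}\le\|\mathcal A\eta\|_T^2+\frac{L\Delta}\beta.
$$

Apply Lemma C.1, using $2(\frac12-\alpha L)^2\le\frac12-\alpha L$ and $2L/\beta\le1/\alpha$. We obtain

$$
G^2+\frac{V^2}2\le\frac{3\Delta}\alpha+2\|\mathcal A\eta\|_T^2.
$$

By Lemma C.3 and $\beta\nu_r\bar M\le1/16$,

$$
2\|\mathcal A\eta\|_T^2\le\frac94\beta\nu_rT\bar\sigma^2+\frac{G^2}4+\frac{V^2}{16}+4\beta\nu_r\bar ML\Delta\tau k_0.
$$

Rearrange and divide by $3T/4$. ∎

**Proof of Corollary 3.7.** Let $X=(3\nu_r\bar\sigma^2T/(8L\Delta))^{1/2}$. Then $X\le1/\beta\le1+16\nu_r\bar M+X$, and

$$\frac{4\Delta}{\alpha T}=\frac{8L\Delta}{\beta T}+\frac{32\tau\Lambda_r\Delta}T.$$

Each of $8L\Delta X/T$ and $3\beta\nu_r\bar\sigma^2$ is at most $(24\nu_rL\Delta\bar\sigma^2/T)^{1/2}$. The last term of Theorem 3.6 vanishes if $M=0$, and is at most $2L\Delta\tau H/T$ otherwise. ∎

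**Proof of Corollary 3.8.** Let $r\le H$ attain $Q(o)$. Since $\nu_r\le9/n_r$ and $\tau\le2c$, the right side of (5) is at most $\epsilon^2$ once $T$ exceeds a constant multiple of $\Delta\epsilon^{-2}\big(LQ(o)+c\sum_h\delta_h\big)$. The requirement $R\ge8k_0$ and the initial rounds add time $O(cD)$. The root then broadcasts a uniformly random iterate, which takes time $cH$. With Appendix A, this proves (6).

Since $\sum_j(\nabla f_j-\nabla f)=0$, the function $n_h\psi_h$ is a sum over $B_h$ and also minus a sum over its complement. Hence

$$\delta_h\le\delta\min\Big\{1,\frac{n-n_h}{n_h}\Big\}\le2\delta\Big(1-\frac{n_h}n\Big).$$

Finally, $\sum_{h\ge0}(1-n_h/n)=\bar h(o)$. ∎

## D Proof of the Lower Bound

The upper bound in Theorem 3.10 is Corollary 3.8. For the lower bound, we use a variant of the chain of [23], the Bernoulli oracle of [24], the splitting of links between agents from [6, 25], and the passage times of [10]. The additional ingredient is a chain whose links have different lengths.

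We may assume $\delta\le L$. Replacing $\delta$ by $\min\{\delta,L\}$ shrinks the class and changes $\Gamma$ by at most a factor of two.

### D.1 Chains with several scales

Let $\Psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Let $\Phi(s)=\pi+2\arctan s$, and put

$$\phi(s,s')=\Psi(-s)\Phi(-s')-\Psi(s)\Phi(s').$$

This function has the following properties.

- Both partial derivatives are nonpositive.
- $\phi(s,s')=0$ for $|s|\le1/2$.
- $\partial_2\phi(s,s')\le-1$ for $|s|\ge1\ge|s'|$.
- $|\phi|$, $\|\nabla\phi\|$ and $\|\nabla^2\phi\|$ are bounded by an absolute constant $K\ge1$.

Define

$$
\lambda=\frac{16K\epsilon}L,\qquad N_0=\frac{L\Delta}{64K^2\epsilon^2},\qquad \frac1q=1+\frac S{4K^2},\qquad\ell=\lceil\log_2(8n)\rceil\ge4.
$$

We choose $C$ large enough that $N_0\ge4\ell$.

A *chain* consists of scales $\lambda_1,\dots,\lambda_N$ and nonempty owner sets $A_1,\dots,A_N\subseteq[n]$. Link $k$ is *shared* if $A_k=[n]$. The chain is *admissible* if:

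1. $\lambda_k\ge\lambda$ for all $k$, and consecutive scales have ratio in $[1/2,2]$;
2. $\lambda_k\ge\lambda Ln/(\delta|A_k|)$ for every link that is not shared;
3. $\sum_k\lambda_k\le\lambda N_0$.

With the convention $x_0/\lambda_0=1$, set

$$
\phi_k(x)=2\epsilon\lambda_k\,\phi\Big(\frac{x_{k-1}}{\lambda_{k-1}},\frac{x_k}{\lambda_k}\Big),\qquad f_i=\sum_{k:\,i\in A_k}\frac n{|A_k|}\phi_k,\qquad f=\sum_k\phi_k.
$$

Let the $Y_{j,k}$ be independent. They are geometric on $\{1,2,\dots\}$ with parameter $q$ for shared links, and equal to $1$ otherwise. A *path* is a sequence $(j_k)$ with $j_k\in A_k$. Its cost at link $k$ is $Y_{j_k,k}+c\operatorname{dist}(j_{k-1},j_k)$, where $j_0=j_1$. Let $\Pi$ be the least total cost of a path.

**Lemma D.1.** If an admissible chain has $\mathbb P(\Pi\ge t)\ge1/2$, then $\mathcal T^*\ge t$.

*Proof.* *The instance belongs to the class.* We have $\|\nabla^2\phi_k\|\le8K\epsilon/\lambda_k$, and links of equal parity use disjoint coordinates. Therefore

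$$\Big\|\nabla^2\sum_kw_k\phi_k\Big\|\le L\max_k|w_k|\lambda/\lambda_k.$$

In $f_i-f$, shared links have weight $0$ and the others have weight at most $n/|A_k|$ in magnitude. Conditions 1 and 2 thus make $f_i-f$ $\delta$-smooth and $f_i$ $L$-smooth. Condition 3 gives $f(0)-\inf f\le4K\epsilon\lambda N_0=\Delta$. All gradients are bounded, so $\zeta$ is finite.

Say that $x$ has *level* $k$ if its last nonzero coordinate has index $k-1$; the origin has level $1$. At such a point, $\nabla f_i(x)$ is supported on the first $k$ coordinates, and coordinate $k$ vanishes unless $i\in A_k$.

If $k\le N$ and link $k$ is shared, the oracle multiplies coordinate $k$ by $\xi/q$, where $\xi\sim\mathrm{Bernoulli}(q)$. Otherwise it is exact. The oracle is unbiased, with variance at most $4K^2\epsilon^2(1/q-1)=\sigma^2$.

*The gradient is large until the chain ends.* Suppose $x_N=0$, and take the first $k$ with $|x_k|<\lambda_k$. The properties of $\phi$ give $\partial_kf(x)\le-2\epsilon$.

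*The chain takes time at least $\Pi$.* Use a separate independent sequence of Bernoulli variables for each agent and level. This does not change the law of the run. For shared links, let $Y_{j,k}$ be the position of the first success. Let $U_k(j)$ be the first time agent $j$ finishes a query of level $k$ whose answer has nonzero coordinate $k$. Then $U_k(j)=\infty$ for $j\notin A_k$.

Suppose agent $j$ starts a query of level $k\ge2$. Among the answers that can have reached $j$, take the earliest with a nonzero coordinate of index at least $k-1$. Its query has level at most $k-1$. Otherwise the zero-respecting property and the triangle inequality would give an earlier such answer. By the support property, that query has level exactly $k-1$ and its answer has nonzero coordinate $k-1$. Consequently,

$$
U_k(j)\ge Y_{j,k}+\min_i\{U_{k-1}(i)+c\operatorname{dist}(i,j)\},\qquad U_1(j)\ge Y_{j,1}.
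$$

So no answer has a nonzero coordinate $N$ before time $\Pi$. At any time before $t$, every output has $\mathbb E\|\nabla f\|^2\ge\frac12(2\epsilon)^2>\epsilon^2$. ∎

### D.2 The cost of heterogeneity

**Lemma D.2.** We have $\mathcal T^*\ge cD$. If $A$ and $A'$ are disjoint sets of at least $\mu n>0$ agents each, then

$$\mathcal T^*\ge\frac{N_0}{3L}\,c\,\delta\,\mu\operatorname{dist}(A,A').$$

*Proof.* Let $j$ be an endpoint of a diameter. Take exact gradients of

$$f_i(x)=\tfrac L2x^2-n\sqrt{2L\Delta}\,x\,\mathbf 1\{i=j\}.$$

Only agent $j$ has a nonzero gradient at $0$. Before time $cD$, the other endpoint must therefore output $0$, where $|f'|^2=2L\Delta>\epsilon^2$.

For the second claim, let $N=\lfloor N_0\delta\mu/L\rfloor$. If $N<2$, the claim follows from the first. Otherwise use $N$ links of scale $\lambda L/(\delta\mu)$, owned alternately by $A$ and $A'$. Then $\Pi\ge(N-1)c\operatorname{dist}(A,A')$, and $N-1\ge N_0\delta\mu/(3L)$. ∎

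Let $h^*=\min_o\bar h(o)$. The next lemma is a region-growing argument in the style of [26].

**Lemma D.3.** There are disjoint sets $A,A'$ with $\frac1n\min\{|A|,|A'|\}\operatorname{dist}(A,A')\ge h^*/(32\ell)$.

*Proof.* Let $\varrho=\lfloor h^*/4\rfloor$.

Suppose first that some ball $A=B_\varrho(o)$ has at least $n/4$ agents. Let $\mu_s$ be the fraction of agents at distance at least $\varrho+s$ from $o$. Then $\sum_{s=1}^n\mu_s\ge3h^*/4$, while $\sum_{s=1}^n1/s\le\ell$. Hence some $s$ has $s\mu_s\ge3h^*/(4\ell)$. Let $A'$ consist of the corresponding agents. The product in the lemma is at least $s\mu_s/4$.

Now suppose that all balls of radius $\varrho$ have fewer than $n/4$ agents. Put $w=\lfloor h^*/(4\ell)\rfloor$ and $U=[n]$. While $U$ is nonempty, pick $o\in U$. Since $2^\ell>n$, some $0\le i<\ell$ satisfies

$$|U\cap B_{(i+1)w}(o)|\le2|U\cap B_{iw}(o)|.$$

Make $U\cap B_{iw}(o)$ a cluster, and delete $B_{(i+1)w}(o)$ from $U$.

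The clusters cover at least $n/2$ agents. Each has fewer than $n/4$, and any two are at distance at least $w+1$. Add clusters to $A$ until $|A|\ge n/8$, and put the remaining clusters in $A'$. Then $|A'|\ge n/8$, and the product is at least $(w+1)/8$. ∎

Lemmas D.2 and D.3 give

$$
\mathcal T^*\ge\frac{N_0}{96L\ell}\,c\,\delta\,h^*. \tag{8}
$$

### D.3 Combining noise and heterogeneity

We first record a consequence of the definition of $Q$. Suppose that $\kappa\le1/4$ and $t=\kappa Q(o)\ge1$, and let $r=\lfloor t/c\rfloor$. Then $Q(o)\le2t+S/n_r(o)$, so $Q(o)n_r(o)\le2S$. Since $qS\le4K^2$,

$$
q\,t\,n_r(o)\le8K^2\kappa. \tag{9}
$$

Set $\kappa=1/(16K^2)$. A *group* is a run of $\ell$ shared links $k+1,\dots,k+\ell$ with $k\ge1$. A path *enters* the group at $j_k$. The group is *good* if every path pays more than $\kappa Q(j_k)$ on it.

**Lemma D.4.** Each group is good with probability at least $7/8$.

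*Proof.* Fix the entry agent $o$, and let $t=\kappa Q(o)$. A cost of at most $t$ requires $t\ge1$. It also requires, for each of the $\ell$ links, an agent in $B_{\lfloor t/c\rfloor}(o)$ whose variable $Y$ is at most $t$. By (9) and $\mathbb P(Y\le t)\le qt$, these independent events each have probability at most $1/2$. A union bound over $o$ gives failure probability at most $n2^{-\ell}\le1/8$. ∎

**Proof of Theorem 3.10 for general graphs.** Since $\mathcal T^*\ge cD$, it suffices to prove $\mathcal T^*=\Omega(N_0\Gamma/(L\ell))$.

*Case 1: $N_0\delta<8L\ell$.* Use $\lfloor N_0\rfloor$ shared links of scale $\lambda$. They contain at least $N_0/(2\ell)$ disjoint groups. By Markov's inequality, at least half of these are good with probability at least $3/4$. Hence

$$\mathcal T^*\ge\frac{\kappa N_0}{4\ell}\min_oQ(o).$$

This suffices, because in this case

$$\frac{N_0\Gamma}{L\ell}\le\frac{N_0}\ell\min_oQ(o)+8cD.$$

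*Case 2: $N_0\delta\ge8L\ell$.* Let $A$ be the set of agents within distance $2h^*$ of a fixed minimizer of $\bar h$. Then $|A|\ge n/2$, and $\bar h(o)\le\operatorname{dist}(A,o)+3h^*$ for every $o$. Thus

$$
\Gamma\le\Gamma'+3c\delta h^*,\qquad\text{where }\Gamma'=\min_o\{LQ(o)+c\delta\operatorname{dist}(A,o)\}.
$$

By (8), it remains to prove the bound with $\Gamma'$ in place of $\Gamma$.

Let $m$ be the power of two with $2L/\delta\le m<4L/\delta$. A *block* consists of the following links, in order:

1. one link of scale $m\lambda$ owned by $A$;
2. shared links of scales $m\lambda/2,\,m\lambda/4,\dots,2\lambda$;
3. $m$ groups of links of scale $\lambda$;
4. shared links of scales $2\lambda,\,4\lambda,\dots,m\lambda/2$.

Parts 2 and 4 are empty if $m=2$. The scales in a block sum to at most $(3+\ell)m\lambda\le2m\ell\lambda$. A chain of $J=\lfloor N_0/(2m\ell)\rfloor$ blocks is therefore admissible. The case assumption gives $J\ge1$, so $J\ge N_0/(4m\ell)$.

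Call a block good if at least half its groups are good. By Markov's inequality, each block is good with probability at least $3/4$. By Markov's inequality again, at least $J/2$ blocks are good with probability at least $1/2$.

Consider any path through a good block. Among its entry agents to the good groups of this block, let $o$ have the smallest $Q$. The path pays at least $\kappa mQ(o)/2$ on these groups. It also travels from $A$ to $o$ within the block. Since $L/m\ge\delta/4$, its cost on the block is at least

$$
\max\Big\{\frac{\kappa mQ(o)}2,\ c\operatorname{dist}(A,o)\Big\}\ge\frac{\kappa m}{4L}\Big(LQ(o)+\frac Lm\,c\operatorname{dist}(A,o)\Big)\ge\frac{\kappa m}{16L}\Gamma'.
$$

Hence $\Pi\ge\kappa N_0\Gamma'/(128L\ell)$ with probability at least $1/2$. Lemma D.1 completes the proof. ∎

**Proof of Theorem 3.10 for vertex-transitive graphs with $n_{2r+1}\le\gamma n_r$.** Here $Q$ and $\bar h\le D$ do not depend on the root, so we can treat the two terms of $\Gamma$ separately.

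Take the balls of radius $\lfloor D/4\rfloor$ around the endpoints of a diameter. Each has at least $n/\gamma^2$ agents, and their distance is at least $D/2$. Lemma D.2 gives

$$\mathcal T^*\ge\frac{N_0\,c\,\delta D}{6\gamma^2L}.$$

For the other term, use $N=\lfloor N_0\rfloor$ shared links of scale $\lambda$. Put

$$C_\gamma=1+\sum_{i\ge1}\gamma^ie^{-2^{i-1}},\qquad t=\frac Q{8e^2K^2C_\gamma}.$$

If $t<1$, then $\Pi\ge N\ge Nt$. Otherwise let $r=\lfloor t/c\rfloor$. At most $\gamma^in_r$ agents lie at distance in $[2^{i-1}(r+1),2^i(r+1))$ from a given agent $o$, and $c(r+1)>t$. Hence

$$\sum_je^{-c\operatorname{dist}(o,j)/t}\le C_\gamma n_r.$$

Also $\mathbb Ee^{-Y/t}\le q\sum_{y\ge1}e^{-y/t}\le qt$. Sum over all paths and apply (9) with $\kappa=1/(8e^2K^2C_\gamma)$. This gives

$$
\mathbb P(\Pi<Nt)\le e^N\,n\,(q\,t\,C_\gamma n_r)^N\le ne^{-N}\le\tfrac12.
$$

In both cases, Lemma D.1 gives $\mathcal T^*\ge Nt=\Omega_\gamma(L\Delta Q/\epsilon^2)$. Together with the previous bound and $\mathcal T^*\ge cD$, this proves the claim. ∎
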